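\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\boldsymbol{\mathsf X}}
\newcommand{\Y}{\boldsymbol{\mathsf Y}}
\newcommand{\s}{\mathsf s}
\newcommand{\W}{\boldsymbol W}
\newcommand{\I}{\boldsymbol I}
\newcommand{\Fp}{\boldsymbol F_{\mathrm p}}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\GG}{\mathbb G}
\newcommand{\EE}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\Rate}{\mathcal R}
\newcommand{\Lag}{\mathcal L}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\SNRc}{\gamma_{\mathrm c}}
\newcommand{\xic}{\xi_{\mathrm c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arcosh}{arcosh}
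\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Infinite Flatness of the CRB-Rate Boundary at Capacity for Average-Power-Constrained Integrated Sensing and Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In integrated sensing and communications (ISAC) over a fixed Gaussian channel with an average power constraint, the Gaussian input maximizes the rate, but its random energy degrades sensing. We ask how far the Miller-Chang-type Bayesian Cram\'er-Rao bound (CRB) can be lowered by giving up $\epsilon$ nats of rate, as $\epsilon\to0$ with block length and power fixed. For one transmit antenna, the largest reduction is shown to be asymptotic to $C\exp(-c\sqrt{\log(1/\epsilon)})$, with both constants in closed form. The CRB-Rate boundary therefore meets the capacity line with contact of infinite order. Without prior information, and for block length $N\geq2$, the reduction is asymptotic to an explicit multiple of $(\log(1/\epsilon))^{1-N}$. One explicit multi-ring input, independent of the sensing task, attains both laws. We also describe the exact Pareto-optimal inputs of the single-antenna Bayesian problem in this limit: their amplitude concentrates on an explicit arithmetic progression, and each ring asymptotically carries the Gaussian probability of its cell. For several transmit antennas we determine the constant $c$ for every channel matrix, assuming a positive definite CRB weighting and a capacity-achieving input that carries some sensing information. This rests on a sharp determination of the frequencies at which a near-capacity input can differ from the Gaussian. Under a peak constraint, in contrast, the single-antenna Bayesian reduction is $O(\sqrt\epsilon)$.
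\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{ntegrated} sensing and communications (ISAC) uses one waveform both to deliver a message and to probe the environment. The message requires the waveform to be random, whereas the estimator is best served by a waveform of constant energy. This conflict is summarized by the Pareto boundary between the achievable rate and the Cram\'er-Rao bound (CRB).

At the level of transmit covariances, the boundary is described by a convex program \cite{Hua}. Xiong \emph{et al.} \cite{Xiong} accounted for the randomness of the waveform by averaging the CRB over it, in the manner of Miller and Chang \cite{MC}. They characterized the two end points of the resulting boundary and connected them by inner and outer bounds. More recently, Khan \cite{Khan} determined the multiple-input multiple-output (MIMO) boundary to second order as the block length tends to infinity, under a regularity condition.

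For a fixed block length and one transmit antenna, Wang \cite{Wang} showed that under an average power constraint the Pareto-optimal power distribution is discrete whenever sensing has positive weight. It has infinitely many mass points when this weight is small, and it converges weakly to the Gamma law of the Gaussian input as the weight vanishes. These results do not say how fast the CRB converges, or where the mass points lie.

They do suggest a question. An arbitrarily small interest in sensing is enough to break the Gaussian input into rings, so the rings must be worth much more to the sensor than they cost the communication link. \emph{How much sensing accuracy can be bought with the last $\epsilon$ nats of capacity, and which rings buy it?} Time sharing between the end points gives a gain of order $\epsilon$, and a smooth perturbation of the Gaussian input suggests $\sqrt\epsilon$. We show that the true gain exceeds every power of $\epsilon$, and we compute it. The paper is organized as follows.

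\begin{itemize}
\item Section \ref{sec:setup} gives the model, the general power (GP), maximum amplitude (MA) and constant modulus (CM) constraints of \cite{Wang}, and the sensing gain $\Delta(\epsilon)$.
\item Section \ref{sec:results} contains the results. We first identify the ellipsoid of frequencies inside which every near-capacity input under GP must resemble the Gaussian (Proposition \ref{prop:res}).
\begin{itemize}
\item For GP and one antenna, we find an asymptotic equivalent of $\Delta(\epsilon)$ with prior information, and also without it if the block length is at least two (Theorem \ref{thm:gain}). We then show that the Bayesian Pareto-optimal inputs concentrate on equispaced rings as the sensing weight vanishes, and we give their spacing, offset and probabilities (Theorem \ref{thm:rings}).
\item For GP and several antennas, we find the exact exponent of $\Delta(\epsilon)$, assuming a positive definite weighting and a capacity-achieving input that carries sensing information (Theorem \ref{thm:mimo}).
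\item For MA and one antenna, the Bayesian gain is either zero or of order $\sqrt\epsilon$ (Proposition \ref{prop:MA}).
\end{itemize}
\item Section \ref{sec:case} evaluates the constants for two sensing tasks, and Section \ref{sec:conclusion} concludes.
\end{itemize}

Several ingredients come from earlier work. Calmon, Polyanskiy and Wu \cite{CPW} proved that a near-capacity scalar input has a nearly Gaussian characteristic function up to frequencies of order $\sqrt{\log(1/\epsilon)}$. Proposition \ref{prop:res} enlarges their range to the best possible one, which is needed here because its constant enters the exponent of $\Delta(\epsilon)$. Gauss quadrature constellations are due to Wu and Verd\'u \cite{WV}. The expansion of a Gaussian kernel in dilated Hermite functions is classical \cite[Sec.~4.3]{RW}, and dilated, reweighted Gauss rules for such kernels were introduced in \cite{KS,KOG}. Our converse adapts the Markov-Stieltjes remainder formula for Gauss quadrature. The link between strips of analyticity and decay of the form $\e^{-c\sqrt n}$ goes back to Hille \cite{Hille}. To our knowledge, the behavior of the CRB-Rate boundary near capacity at fixed block length has not been determined before.

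\emph{Notations:} Logarithms are natural, $\jmath$ is the imaginary unit, and $(\cdot)^\dag$ is the Hermitian transpose. $\|\cdot\|$ is the Euclidean or Frobenius norm. For a signed measure $\QQ$ we write $\QQ[f]:=\int f\,\dd\QQ$. The relation $f\sim g$ means $f/g\to1$. In proofs, $C$ and $c$ are positive constants that may change from line to line. They depend on the system parameters and on fixed tolerances such as $\eta$, but not on $\epsilon$ or on the input distribution.

\section{System Setup}\label{sec:setup}

\subsection{Measurement Model}
A transmitter with $M$ antennas sends a block $\X\in\mathbb C^{M\times N}$. The communication receiver observes
\begin{equation}
\Y=\boldsymbol H\X+\boldsymbol{\mathsf Z}_{\mathrm c},
\end{equation}
where $\boldsymbol H\neq\boldsymbol0$ is fixed and known, and the noise has independent $\mathcal{CN}(0,1)$ entries. The sensing receiver knows $\X$. With $\s:=\|\X\|^2$, the three power constraints are
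\[
\text{GP: }\EE[\s]\leq N\rho,\qquad \text{MA: }\s\leq A^2,\qquad \text{CM: }\s=A^2 .
\]
For $M=1$, the channel enters only through $\SNRc:=\|\boldsymbol H\|^2$, and the model is that of \cite{Wang}.

\subsection{ISAC Performance Metric}
The rate of an input distribution $\PP$ is $\Rate[\PP]:=\mathcal I(\X;\Y)/N$. Its sensing distortion is \cite{Xiong,Wang}
\begin{equation}
\xi[\PP]:=\EE[\varphi(\X)],\qquad
\varphi(\boldsymbol X):=\tr\big\{\W\big(\Fp+\Phi(\boldsymbol X\boldsymbol X^\dag)\big)^{-1}\big\}.
\end{equation}
Here $\W\succeq\boldsymbol0$ is a weighting matrix and $\Fp\succ\boldsymbol0$ is the prior Fisher information. The information in the echo is given by $\Phi$, a linear map from Hermitian to real symmetric matrices that preserves positive semidefiniteness.

For $M=1$, this reduces to $\xi[\PP]=\EE[\phi(\s)]$ with \cite[Prop.~1]{Wang}
\begin{equation}\label{eq:phi}
\phi(s)=\sum_{\ell}\frac{\lambda_\ell}{1+\sigma_\ell s},\qquad \lambda_\ell,\sigma_\ell\geq0 ,
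\end{equation}
where the sum is finite. As in \cite{Wang}, we assume that $\lambda_\ell\sigma_\ell>0$ for some $\ell$. We also consider $\phi(s)=\lambda/s$ with $\lambda>0$, which is the CRB without prior information.

Let $\Rate^\star$ be the capacity under the constraint in force, and let $\xic$ be the distortion of the capacity-achieving input. We call a feasible input \emph{$\epsilon$-admissible} if $\Rate[\PP]\geq\Rate^\star-\epsilon$. The \emph{sensing gain} is
\begin{equation}
\Delta(\epsilon):=\sup\{\xic-\xi[\PP]:\ \PP\text{ is $\epsilon$-admissible}\}.
\end{equation}
Near capacity, the Pareto boundary is the curve $(\xic-\Delta(\epsilon),\Rate^\star-\epsilon)$. Throughout, $L:=\log(1/\epsilon)$, and all system parameters stay fixed as $\epsilon\to0$.

\subsection{Normalized Channel under GP}\label{sec:norm}
Write $\boldsymbol H^\dag\boldsymbol H=\sum_{i=1}^M\gamma_i\boldsymbol v_i\boldsymbol v_i^\dag$ with orthonormal $\boldsymbol v_i$. The water-filling powers are $\rho_i=\max\{0,1/\nu-1/\gamma_i\}$, where $\sum_i\rho_i=\rho$. Let $i=1,\ldots,m$ be the active modes, i.e., those with $\rho_i>0$, and define
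\begin{equation}\label{eq:omega}
\zeta_i:=\arcosh\Big(1+\frac1{\gamma_i\rho_i}\Big),\qquad
\varkappa_i:=\coth\zeta_i,\qquad
\omega_i:=\zeta_i\tanh\zeta_i .
\end{equation}
The index is dropped when $M=1$.

The channel is equivalent to $\Y_i=\sqrt{\gamma_i}\X_i+\boldsymbol{\mathsf Z}_i$, where $\X_i:=\boldsymbol v_i^\dag\X$. Let $\QQ^\star$ be the capacity-achieving output law. Evaluating the Gaussian divergences in $\mathcal I(\X;\Y)=\EE[\KL(\PP_{\Y|\X}\|\QQ^\star)]-\KL(\PP_{\Y}\|\QQ^\star)$ gives
\begin{equation}\label{eq:gap}
N(\Rate^\star-\Rate[\PP])=\KL(\PP_{\Y}\|\QQ^\star)+\nu\big(N\rho-\EE[\s]\big)+\sum_{i>m}(\nu-\gamma_i)\EE\|\X_i\|^2 .
\end{equation}
Every term on the right is non-negative under GP.

Let $z\in\mathbb R^d$, $d:=2mN$, collect the real and imaginary parts of $\X_i/\sqrt{\rho_i}$ for $i\leq m$. Let $y$ collect those of $\Y_i/\sqrt{1+\gamma_i\rho_i}$. Each coordinate $j$ inherits the parameters of its mode, and
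\[
y_j=\sqrt{\theta_j}\,z_j+\sqrt{1-\theta_j}\,n_j,\qquad \theta_j:=1/\cosh\zeta_j .
\]
The noise $(n_j)$ has the law $\GG(\dd z):=\pi^{-d/2}\e^{-\|z\|^2}\dd z$. The capacity-achieving laws of $z$ and $y$ are also $\GG$. We use the same symbol for an input distribution and for the law of $z$ under it. Conversely, a law on $\mathbb R^d$ defines an input whose inactive modes are zero.

\section{Main Theoretical Results}\label{sec:results}

We begin with the mechanism behind the results under GP. The communication receiver cannot resolve fine ripples in the input density, and the next proposition says exactly how fine they must be. For a frequency $q\in\mathbb R^d$, put $\|q\|_\omega^2:=\sum_j\omega_jq_j^2$.

\begin{proposition}[Resolution of Near-Capacity Inputs]\label{prop:res}
Under GP, for every $\eta\in(0,1)$ there is $c>0$ such that the following hold for all sufficiently small $\epsilon$.
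\begin{enumerate}
\item If $\|q\|_\omega^2\leq4(1-\eta)L$, then every $\epsilon$-admissible $\PP$ satisfies $|(\PP-\GG)[\e^{\jmath q\cdot z}]|\leq\epsilon^c$.
\item If $\|q\|_\omega^2\geq4(1+\eta)L$ and $\vartheta\in\mathbb R$, then some $\epsilon$-admissible law on $\mathbb R^d$ is within $\epsilon^c$, in total variation, of the measure $\big(1+\frac12\e^{-\|z\|^2}\cos(q\cdot z+\vartheta)\big)\GG(\dd z)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:res}.
\end{proof}

\begin{remark}
For $M=1$, dividing the output characteristic function by that of the noise gives the bound $C\sqrt\epsilon\,\e^{\|q\|^2/(4\SNRc\rho)}$, which has the form obtained in \cite[Sec.~5]{CPW}. It is informative only for $\|q\|^2<2\SNRc\rho L$. The true limit $4L/\omega$ is larger by the factor $2(\cosh\zeta-1)/(\zeta\tanh\zeta)>1$, which is unbounded as $\SNRc\rho\to0$.
\end{remark}

\subsection{Results for General Power Constraint with One Transmit Antenna}

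Let $M=1$ and define
\begin{equation}
\Omega(\epsilon):=\sqrt{\frac{\log(1/\epsilon)}{\omega}} .
\end{equation}
Only the strongest sensing mode in \eqref{eq:phi} will matter. Accordingly, put
\[
\sigma_*:=\max\{\sigma_\ell:\lambda_\ell>0\},\qquad
\lambda_*:=\sum_{\ell:\sigma_\ell=\sigma_*}\lambda_\ell,\qquad
a_*:=\frac1{\sigma_*\rho},\qquad
C_*:=\frac{2\pi\lambda_*a_*^N\e^{a_*}}{(N-1)!}.
\]
Let $u_1<\cdots<u_n$ and $w_1,\ldots,w_n$ be the nodes and weights of the Gauss quadrature for the $\operatorname{Gamma}(N,1)$ law. We use the power levels and masses
\begin{equation}\label{eq:design}
s_j=\frac{\rho u_j}{\varkappa},\qquad p_j=\varkappa^{-N}w_j\,\e^{(1-1/\varkappa)u_j},\qquad j=1,\ldots,n .
\end{equation}
A \emph{ring} is the uniform distribution on a sphere of constant power.

\begin{theorem}[Sensing Gain under GP]\label{thm:gain}
Let $M=1$. Under GP, the following hold as $\epsilon\to0$.
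\begin{enumerate}
\item For the Bayesian loss \eqref{eq:phi},
\begin{equation}\label{eq:main}
\Delta(\epsilon)\sim C_*\exp\big(-2\sqrt{a_*}\,\Omega(\epsilon)\big).
\end{equation}
\item For $\phi(s)=\lambda/s$ and $N\geq2$,
\begin{equation}\label{eq:flat}
\Delta(\epsilon)\sim\frac{\lambda\,(N-2)!}{\rho}\left(\frac{4\omega}{\log(1/\epsilon)}\right)^{N-1}.
\end{equation}
\end{enumerate}
Both equivalents are attained by one $\epsilon$-admissible input that does not depend on $\phi$. It consists of the rings \eqref{eq:design}, for a suitable $n=L/(4\zeta)+O(\log L)$, normalized and mixed with one further ring of probability $o(\sqrt\epsilon)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:gain}.
\end{proof}

\begin{remark}
The two factors in the exponent of \eqref{eq:main} have separate origins. The number $2\Omega(\epsilon)$ is the limiting frequency in Proposition \ref{prop:res}, and it depends only on the communication link. The number $\sqrt{a_*}$ is the distance from the real axis to the nearest pole of the CRB, viewed as a function of the normalized amplitude. In \cite{Wang}, these poles are the reason why optimal inputs are discrete. Theorem \ref{thm:gain} shows that their position also determines how much discreteness is worth.
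\end{remark}

We next turn to the exact optimizers. Following \cite{Wang}, let $\PP_\alpha^\star$ maximize
\begin{equation}\label{eq:pareto}
\alpha\frac{\Rate[\PP]}{\Rate^\star}-(1-\alpha)\frac{\xi[\PP]}{\xi^\star},\qquad \xi^\star:=\phi(N\rho),
\end{equation}
under GP. A maximizer exists by \cite[Lemma~2]{Wang}. Define
\[
\Omega_\alpha:=\sqrt{\frac1\omega\log\frac1{1-\alpha}}+\frac{\sqrt{a_*}}{\omega},\qquad
U_\alpha(s):=\frac{\Omega_\alpha}{\pi}\sqrt{\frac s\rho}-\frac N2-\frac14 ,
\]
and let the cell $\mathcal C_k$ be the event $\{k-\frac12\leq U_\alpha(\s)<k+\frac12\}$.

\begin{theorem}[Equispaced Rings of Pareto-Optimal Inputs]\label{thm:rings}
Let $M=1$ and let $\phi$ be given by \eqref{eq:phi}. Under GP, as $\alpha\uparrow1$:
\begin{enumerate}
\item $\xic-\xi[\PP_\alpha^\star]\sim C_*\exp(-2\sqrt{a_*}\,\Omega_\alpha)$;
\item $\dist(U_\alpha(\s),\mathbb Z)\to0$ in probability under $\PP_\alpha^\star$;
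\item $\sum_{k\in\mathbb Z}|\PP_\alpha^\star(\mathcal C_k)-\GG(\mathcal C_k)|\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:rings}.
\end{proof}

\begin{remark}
In words, the optimal amplitude behaves like the amplitude of a Gaussian block rounded to the nearest point of the progression
\[
\frac{\pi\sqrt\rho}{\Omega_\alpha}\Big(k+\frac N2+\frac14\Big),\qquad k\in\mathbb Z .
\]
To leading order, the spacing does not depend on the sensing task. It shrinks only as $(\log\frac1{1-\alpha})^{-1/2}$, so the weak convergence in \cite[Cor.~2]{Wang} is very slow, and the optimal distortion is not H\"older continuous at $\alpha=1$. The theorem gives a reference geometry for multi-ring designs such as \cite{Shao}. It is a statement about probability mass: it does not exclude tight clusters of mass points, or further mass points of vanishing total probability.
\end{remark}

\subsection{Results for General Power Constraint with Several Transmit Antennas}

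For $M>1$, the problem does not in general reduce to a scalar power distribution. The exponent of the gain can still be found. Let $\boldsymbol D:=[\sqrt{\rho_1\omega_1}\,\boldsymbol v_1,\ldots,\sqrt{\rho_m\omega_m}\,\boldsymbol v_m]$ and
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_{\boldsymbol u\in\mathbb C^m,\ \|\boldsymbol u\|=1}
\lambda_{\max}\Big(\Fp^{-1/2}\,\Phi(\boldsymbol D\boldsymbol u\boldsymbol u^\dag\boldsymbol D^\dag)\,\Fp^{-1/2}\Big).
\end{equation}
We have $\Lambda>0$ unless the capacity-achieving waveform yields no Fisher information at all.

\begin{theorem}[Exponent of the MIMO Sensing Gain]\label{thm:mimo}
Let $M$, $N$ and $\boldsymbol H\neq\boldsymbol0$ be arbitrary, and assume $\W\succ\boldsymbol0$ and $\Lambda>0$. Under GP, as $\epsilon\to0$,
\begin{equation}
\Delta(\epsilon)=\exp\left\{-(2+o(1))\sqrt{\frac{\log(1/\epsilon)}{\Lambda}}\right\}.
\end{equation}
\end{theorem}
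\begin{proof}
See Appendix \ref{app:mimo}.
\end{proof}

\begin{corollary}[Infinite Flatness]\label{cor:flat}
In the setting of Theorem \ref{thm:mimo}, the least rate loss at which the CRB can be lowered from $\xic$ to $\xic-\delta$ is
\begin{equation}
\exp\Big\{-\Big(\frac\Lambda4+o(1)\Big)\log^2\frac1\delta\Big\},\qquad\delta\to0 .
\end{equation}
It is positive, but smaller than every power of $\delta$. The same holds in the setting of Theorem \ref{thm:gain}, part 1), with $\Lambda$ replaced by $\sigma_*\rho\omega$.
\end{corollary}
\begin{proof}
Invert the non-decreasing function $\Delta$.
\end{proof}

\begin{remark}
Xiong \emph{et al.} \cite{Xiong} distinguish a subspace tradeoff from a deterministic-random tradeoff. The inputs that attain the exponent in Theorem \ref{thm:mimo} stay in the water-filling subspace, and their covariance is within $O(\sqrt\epsilon)$ of the water-filling covariance. Near capacity, the exponent is thus decided by the deterministic-random tradeoff alone.
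\end{remark}

\subsection{Results for Maximum Amplitude and Constant Modulus Constraints}

For $M=1$, the distortion is constant under CM, so $\Delta\equiv0$. Under MA, the capacity-achieving input already consists of finitely many rings, and the effect found above disappears.

\begin{proposition}[Sensing Gain under MA]\label{prop:MA}
Let $M=1$ and let $\phi$ be given by \eqref{eq:phi}. Under MA, $\Delta\equiv0$ if the capacity-achieving input has one ring. Otherwise, there are $c,C>0$ with $c\sqrt\epsilon\leq\Delta(\epsilon)\leq C\sqrt\epsilon$ for all small $\epsilon$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:MA}.
\end{proof}

\section{Case Study on Angle-of-Arrival and Target-Response Estimation}\label{sec:case}

\subsection{Angle-of-Arrival Estimation}
For the single-target task of \cite[Sec.~IV]{Wang}, the loss has one mode, $\phi(s)=\lambda_1/(1+\sigma_1s)$. Here $\lambda_1$ is the prior variance of the angle, and $\sigma_1$ grows quadratically with the number of sensing antennas \cite[Prop.~5]{Wang}. Theorems \ref{thm:gain} and \ref{thm:rings} apply with $\lambda_*=\lambda_1$ and $a_*=1/(\sigma_1\rho)$.

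At $\SNRc\rho=0$, $10$ and $20$~dB, formula \eqref{eq:omega} gives $\omega\approx1.141$, $0.185$ and $0.0198$. In general, $\omega\sim2/(\SNRc\rho)$ at high power. The coefficient of $\log^2(1/\delta)$ in Corollary \ref{cor:flat} therefore tends to $\sigma_1/(2\SNRc)$ as $\rho\to\infty$. A larger sensing array makes the boundary flatter, and a stronger communication channel makes it less flat.

\subsection{Target-Response Estimation}
Suppose that the unknown is a target response matrix with independent, identically distributed circular Gaussian entries, observed in white Gaussian noise, and that $\W=\I$. Let $\sigma$ be the ratio of the prior variance to the sensing noise variance. Then $\varphi(\boldsymbol X)$ is proportional to $\tr\{(\I+\sigma\boldsymbol X\boldsymbol X^\dag)^{-1}\}$ and equals the minimum mean square error. Formula \eqref{eq:Lambda} becomes
\[
\Lambda=\sigma\max_{i\leq m}\rho_i\omega_i .
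\]
As $\rho\to\infty$, this tends to $2\sigma/\min\{\gamma_i:\gamma_i>0\}$. At high power, the flatness is therefore set by the \emph{weakest} communication mode, in which a ripple of the input density is the cheapest to hide.

\section{Conclusion}\label{sec:conclusion}

Under an average power constraint and the stated non-degeneracy assumptions, the Bayesian CRB-Rate boundary is infinitely flat at capacity. We have found its asymptotic form for one transmit antenna and its exponent for several. For one antenna, the optimal inputs obtain this gain by concentrating on equispaced rings, and the effect is absent under a peak constraint.

All results are limits with fixed system parameters. Since the large parameter is $\sqrt{\log(1/\epsilon)}$, they should not be read as accurate approximations at moderate $\epsilon$. The prefactor in the MIMO case, and estimates uniform in $N$ that would connect Theorem \ref{thm:gain} with \cite{Khan}, remain open.

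\appendices

\section{Useful Estimates for the Normalized Channel}\label{app:basic}

Let $h_k:=H_k/\sqrt{2^kk!}$ be the Hermite polynomials orthonormal for the weight $\pi^{-1/2}\e^{-u^2}$. We use the bound $|h_k(u)|\leq\e^{u^2/2}$ \cite[Eq.~(18.14.9)]{DLMF}. We also use Mehler's formula \cite[Eq.~(18.18.28)]{DLMF}: for $0\leq w<1$ and $\tau=(1-w)/(1+w)$,
\begin{equation}\label{eq:mehler}
\sum_kw^kh_k(u)h_k(u')\,\e^{-(u^2+u'^2)/2}
=\frac{1}{\sqrt{1-w^2}}\exp\Big(-\frac{\tau(u+u')^2}4-\frac{(u-u')^2}{4\tau}\Big).
\end{equation}
Put $\mu_j:=\varkappa_j-1$. For a multi-index $k$, define
\[
\psi_k(z):=\prod_{j=1}^d\e^{-\mu_jz_j^2}h_{k_j}(\sqrt{2\varkappa_j}\,z_j),\qquad E_k:=\sum_{j=1}^d\zeta_jk_j .
\]
The $\psi_k$ are orthogonal with equal norms for the weight $\e^{-2\|z\|^2}$, and $|\psi_k(z)|\leq\e^{\|z\|^2}$. Hermite functions are eigenfunctions of the Fourier transform, so $|\int h_k(u)\e^{-u^2/2}\dd u|=\sqrt{2\pi}|h_k(0)|$. This gives $|\GG[\psi_k]|\leq1$.

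For a finite signed measure $\QQ$ on $\mathbb R^d$, let $\T\QQ$ be its image under the channel $z\mapsto y$, and let
\[
\chi(\QQ):=\|\dd\T\QQ/\dd\GG\|_{L^2(\GG)} .
\]
This norm is finite if $\QQ$ has compact support or a bounded density with respect to $\GG$, and hence for sums of such measures. It dominates the total variation norm $\|\T\QQ\|_{\mathrm{TV}}$.

\begin{lemma}\label{lem:svd}
There is $c_0>0$ such that, whenever $\chi(\QQ)<\infty$,
\begin{equation}\label{eq:parseval}
\chi(\QQ)^2=c_0^2\sum_k\e^{-E_k}\QQ[\psi_k]^2 .
\end{equation}
For every finite signed measure $\QQ$,
\begin{equation}\label{eq:gausstest}
\big|\QQ[\e^{-v\|z\|^2}]\big|\leq C\|\T\QQ\|_{\mathrm{TV}},\qquad0\leq v\leq\min_j\mu_j .
\end{equation}
Under GP, every $\epsilon$-admissible $\PP$ satisfies $\|\T\PP-\GG\|_{\mathrm{TV}}\leq C\sqrt\epsilon$ and
\begin{align}
|(\PP-\GG)[\psi_k]|&\leq C\sqrt\epsilon\,\e^{E_k/2}&&\text{if }E_k\leq L,\label{eq:mode}\\
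\PP(\|z\|>R)&\leq C\e^{-cR^2}+C\sqrt\epsilon&&\text{for all }R>0.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Consider one coordinate. For $\beta\geq0$, a Gaussian integration gives
\begin{equation}\label{eq:gint}
\EE\big[\e^{-\beta y^2+2by}\,\big|\,z\big]
=\frac1{\sqrt{S}}\exp\Big(\frac{-\beta\theta z^2+2b\sqrt\theta z+(1-\theta)b^2}{S}\Big),\qquad S:=1+\beta(1-\theta).
\end{equation}
Put $r:=\e^{-\zeta}$, so that $\theta=2r/(1+r^2)$ and $\varkappa=(1+r^2)/(1-r^2)$. Choose $\beta=r/(1-r)$ and $B:=1+2\beta$. Then
\[
S=\frac{1+r}{1+r^2},\qquad\frac{\beta\theta}S=\mu,\qquad\frac{(1-\theta)B}S=1-r,\qquad\frac{B\theta}{S^2}=2r\varkappa .
\]
The functions $g_k(y):=B^{1/4}\e^{-\beta y^2}h_k(\sqrt By)$ form an orthonormal basis of $L^2(\GG)$. Set $b=\sqrt Bw$ in \eqref{eq:gint}, multiply by $\e^{-w^2}$, and compare powers of $w$ using $\sum_kH_k(u)w^k/k!=\e^{2uw-w^2}$. The result is
\[
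\EE[g_k(y)|z]=B^{1/4}S^{-1/2}r^{k/2}\psi_k(z).
\]
Also, \eqref{eq:mehler} with $w=r$ and $u=u'=\sqrt By$ gives $\sum_kr^kg_k(y)^2=1/(1-r)$. Taking products over the coordinates, we obtain an orthonormal basis of $L^2(\GG)$ on $\mathbb R^d$ with
\begin{equation}\label{eq:gk}
\EE[g_k(y)|z]=c_0\e^{-E_k/2}\psi_k(z),\qquad\|g_k\|_\infty\leq C\e^{E_k/2}.
\end{equation}
Parseval's identity now gives \eqref{eq:parseval}.

As $\beta$ runs from $0$ to $r/(1-r)$, the ratio $\beta\theta/S$ runs from $0$ to $\mu$. By \eqref{eq:gint} with $b=0$, the function $\e^{-v\|z\|^2}$ is therefore the conditional expectation of a function of $y$ bounded by $C$. This proves \eqref{eq:gausstest}.

Let $\PP$ be $\epsilon$-admissible and $f:=\dd\T\PP/\dd\GG$. By \eqref{eq:gap} and data processing, $\KL(\T\PP\|\GG)\leq N\epsilon$. Pinsker's inequality gives the total variation bound, and the Hellinger bound gives $\GG[(\sqrt f-1)^2]\leq N\epsilon$. Since $f-1=2(\sqrt f-1)+(\sqrt f-1)^2$,
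\[
|\GG[g_k(f-1)]|\leq2\sqrt{N\epsilon}+N\epsilon\|g_k\|_\infty\leq C\sqrt\epsilon\qquad\text{if }E_k\leq L .
\]
Together with \eqref{eq:gk}, this proves \eqref{eq:mode}.

Finally, given $z$, the noise has a non-negative inner product with the signal with probability at least $1/2$. In that case $\|y\|^2\geq\|z\|^2\min_j\theta_j$. Thus \eqref{eq:tail} follows from the total variation bound and the Gaussian tail.
\end{proof}

The next lemma turns an approximate construction into a feasible input. Let $\varpi(z):=\sum_j\rho_jz_j^2$ be the transmit power. Let $\mathbb U_{s}$ be the law of $z\sqrt{s/\varpi(z)}$ under $\GG$, which is a ring when $M=1$.

\begin{lemma}\label{lem:repair}
Let $\QQ$ be a finite positive measure with $\chi_0:=\chi(\QQ-\GG)$ sufficiently small. Then there is a feasible input
\[
\PP=(1+O(\chi_0))\,\QQ+O(\chi_0)\,\mathbb U_{s},\qquad s\in\{N\rho/2,\,2N\rho\},
\]
with non-negative scalar coefficients, such that $\Rate^\star-\Rate[\PP]\leq C\chi_0^2$.
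\end{lemma}

\begin{proof}
Both $1$ and $\varpi$ are conditional expectations of polynomials in $y$. By the Cauchy-Schwarz inequality, $\QQ[1]=1+O(\chi_0)$ and $\QQ[\varpi]=N\rho+O(\chi_0)$. Normalize $\QQ$, and mix it with a fraction $O(\chi_0)$ of the appropriate $\mathbb U_s$ so that $\PP[\varpi]=N\rho$. Then $\chi(\PP-\GG)\leq C\chi_0$. Only the first term of \eqref{eq:gap} remains, and it is at most $\chi(\PP-\GG)^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:gain}}\label{app:gain}

Here $d=2N$, and $t:=\|z\|^2=s/\rho$ has the $\operatorname{Gamma}(N,1)$ law under $\GG$. A mode with $\sigma_\ell>0$ contributes $\lambda_\ell a_\ell/(a_\ell+t)$ to \eqref{eq:phi}, where $a_\ell:=1/(\sigma_\ell\rho)$. The other modes contribute constants, and $\lambda/s=(\lambda/\rho)/t$. It therefore suffices to study $1/(a+t)$ for fixed $a\geq0$, with $N\geq2$ if $a=0$.

\subsection{A Decomposition of the Loss}
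Let $\Lag_n$ be the Laguerre polynomial of degree $n$ and parameter $N-1$. We use the standard facts \cite[Ch.~5]{Szego}, \cite[Eq.~(18.14.8)]{DLMF}
\begin{equation}\label{eq:lag}
\GG[\Lag_n^2]=\Lag_n(0)=\binom{n+N-1}n,\qquad
\GG[\Lag_n\e^{-vt}]=\frac{\Lag_n(0)\,v^n}{(1+v)^{n+N}},\qquad
|\Lag_n(t)|\leq\Lag_n(0)\e^{t/2},
\end{equation}
valid for $v,t\geq0$. We also use the formulas of Perron and Fej\'er \cite[Thms.~8.22.3 and 8.22.1]{Szego}. They state that, locally uniformly in $b>0$,
\begin{align}
\Lag_n(-b)&\sim\frac{\e^{-b/2}\,n^{N/2-3/4}}{2\sqrt\pi\,b^{N/2-1/4}}\,\e^{2\sqrt{nb}},\label{eq:perron}\\
\Lag_n(b)&=\frac{\e^{b/2}\,n^{N/2-3/4}}{\sqrt\pi\,b^{N/2-1/4}}\Big[\cos\Big(2\sqrt{nb}-\frac{(2N-1)\pi}4\Big)+o(1)\Big].\label{eq:fejer}
\end{align}
Integrating the second identity in \eqref{eq:lag} against $\e^{-bv}\dd v$ gives
\begin{equation}\label{eq:J}
\GG\Big[\frac{\Lag_n}{b+t}\Big]=\Lag_n(0)J_n(b),\qquad J_n(b):=\int_0^\infty\frac{\e^{-bv}v^n}{(1+v)^{n+N}}\dd v .
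\end{equation}
For $b=0$, this is a beta integral, and $J_n(0)\sim(N-2)!\,n^{1-N}$. For $b>0$, substitute $v=w\sqrt{n/b}$. Near $w=1$, we have $-bv-n\log(1+1/v)=-\sqrt{nb}\,(w+1/w)+b/(2w^2)+o(1)$. Laplace's method then gives
\begin{equation}\label{eq:Jasym}
J_n(b)\sim\sqrt\pi\,\e^{b/2}\,b^{N/2-3/4}\,n^{1/4-N/2}\,\e^{-2\sqrt{nb}} .
\end{equation}

Put $\Pi_n(t):=\Lag_n(\varkappa t)/\Lag_n(-\varkappa a)$. Both halves of the proof use the identity
\begin{equation}\label{eq:decomp}
\frac1{a+t}=\int_0^\mu\e^{-v(a+t)}\dd v+\e^{-\mu(a+t)}P_n(t)+V_n(t),
\end{equation}
where
\[
P_n(t):=\frac{1-\Pi_n(t)^2}{a+t},\qquad V_n(t):=\e^{-\mu(a+t)}\frac{\Pi_n(t)^2}{a+t}\geq0 .
\]
Note that $P_n$ is a polynomial of degree $2n-1$.

By orthogonality, $\GG[\Lag_n^2/(b+t)]=\Lag_n(-b)\,\GG[\Lag_n/(b+t)]$. The substitution $u=\varkappa t$ thus gives
\[
\Delta_n(a):=\GG[V_n]=\e^{-\mu a}\varkappa^{1-N}\frac{\Lag_n(0)J_n(\varkappa a)}{\Lag_n(-\varkappa a)} .
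\]
Inserting \eqref{eq:perron} and the asymptotics of $J_n$, we obtain
\begin{equation}\label{eq:Dn}
\Delta_n(a)\sim\frac{2\pi a^{N-1}\e^a}{(N-1)!}\,\e^{-4\sqrt{\varkappa an}}\quad(a>0),\qquad
\Delta_n(0)\sim(N-2)!\,(\varkappa n)^{1-N}.
\end{equation}
If $n=L/(4\zeta)+O(\log L)$, then $2\sqrt{\varkappa n}=\Omega(\epsilon)+o(1)$. For every such $n$, the sum $\sum_\ell\lambda_\ell a_\ell\Delta_n(a_\ell)$ is equivalent to the right side of \eqref{eq:main}, and $(\lambda/\rho)\Delta_n(0)$ to that of \eqref{eq:flat}.

\subsection{Converse}
Take $n=\lfloor(L-K\log L)/(4\zeta)\rfloor$ with a large constant $K$. Expand
\[
P_n(t)=\sum_{i<2n}c_i\Lag_i(2\varkappa t),\qquad
c_i=\frac{(2\varkappa)^N}{(N-1)!}\int_0^\infty\frac{1-\Pi_n(t)^2}{a+t}\,\frac{\Lag_i(2\varkappa t)}{\Lag_i(0)}\,t^{N-1}\e^{-2\varkappa t}\dd t .
\]
Evaluate the part containing $1$ by \eqref{eq:J}. In the part containing $\Pi_n^2$, use $|\Lag_i(2\varkappa t)|\leq\Lag_i(0)\e^{\varkappa t}$. For $i<2n$, this gives
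\[
|c_i|\leq2\varkappa J_i(2\varkappa a)+(2\varkappa)^N\e^{\mu a}\Delta_n(a)\leq C\e^{-2\sqrt{2\varkappa ai}} .
\]

The polynomial $\Lag_i(\|u\|^2)$ on $\mathbb R^{2N}$ has degree $2i$. By spherical averaging, it is orthogonal in $L^2(\GG)$ to all polynomials of lower degree. Hence $\e^{-\mu t}\Lag_i(2\varkappa t)$ is a combination of the $\psi_k$ with $E_k=2i\zeta\leq L$, and its coefficient vector has norm $\Lag_i(0)^{1/2}$. By \eqref{eq:mode}, every $\epsilon$-admissible $\PP$ satisfies
\[
\big|(\PP-\GG)[\e^{-\mu t}P_n]\big|
\leq n^C\sqrt\epsilon\max_{0\leq i\leq2n}\e^{\zeta i-2\sqrt{2\varkappa ai}}
\leq n^CL^{-K/2}\e^{-4\sqrt{\varkappa an}} .
\]
In the last step, the exponent is convex in $i$, so for large $n$ its maximum is at $i=2n$. The constant $C$ does not depend on $K$. For large $K$, the right side is therefore $o(\Delta_n(a))$.

The first term of \eqref{eq:decomp} contributes $O(\sqrt\epsilon)$ by \eqref{eq:gausstest}. Consequently, uniformly over $\epsilon$-admissible $\PP$,
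\begin{equation}\label{eq:key}
(\GG-\PP)\Big[\frac1{a+t}\Big]=(1+o(1))\,\Delta_n(a)-\PP[V_n].
\end{equation}
(For $a=0$, both sides may equal $-\infty$.) Since $V_n\geq0$, summing over the modes proves the upper bounds in \eqref{eq:main} and \eqref{eq:flat}.

\subsection{Achievability}
Let $\QQ_n$ be the positive measure formed by the rings \eqref{eq:design}. By the exactness of Gauss quadrature,
\begin{equation}\label{eq:exact}
\QQ_n[\e^{-\mu t}P(t)]=\varkappa^{-N}\sum_jw_jP(u_j/\varkappa)=\GG[\e^{-\mu t}P(t)]
\end{equation}
for every polynomial $P$ of degree less than $2n$. If $\sum_jk_j<4n$, then the spherical average of $\psi_k$ has the form $\e^{-\mu t}P(t)$ with such a $P$. Thus $(\QQ_n-\GG)[\psi_k]=0$ for these $k$.

For the other $k$, we use $|\QQ_n[\psi_k]|\leq\QQ_n[\e^t]=\varkappa^{-N}\sum_jw_j\e^{u_j}$ and the bound
\begin{equation}\label{eq:weights}
\sum_{j=1}^nw_j\e^{u_j}\leq Cn^N .
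\end{equation}
To prove \eqref{eq:weights}, recall the Posse-Markov-Stieltjes inequality \cite[Sec.~I.5]{Freud}. It states that $\sum_{j<n}w_jf(u_j)\leq\GG[f(t)\mathbf 1\{t\leq u_n\}]$ if $f$ and all its derivatives are positive on $\mathbb R$. With $f=\exp$, it gives $\sum_{j<n}w_j\e^{u_j}\leq u_n^N/N!$, and $u_n=O(n)$ by \cite[Sec.~6.31]{Szego}.

For the last node, put $D:=u_n-u_{n-1}$. The Laguerre differential equation at $u_n$ gives $\sum_{j<n}(u_n-u_j)^{-1}=\frac12-\frac N{2u_n}$. Hence
\[
\Big|\frac{\Lag_n'(u_n)}{\Lag_n'(u_{n-1})}\Big|=\prod_{j\leq n-2}\Big(1-\frac D{u_n-u_j}\Big)^{-1}\geq\exp\Big(\frac D2-\frac N2-1\Big).
\]
The weights are proportional to $1/(u_j\Lag_n'(u_j)^2)$ \cite[Sec.~15.3]{Szego}. It follows that $w_n\e^{u_n}\leq\e^{N+2}w_{n-1}\e^{u_{n-1}}$, which completes the proof of \eqref{eq:weights}.

Now \eqref{eq:parseval} and $|\GG[\psi_k]|\leq1$ give $\chi(\QQ_n-\GG)^2\leq n^C\e^{-4\zeta n}$. For $n=\lceil(L+K\log L)/(4\zeta)\rceil$ with $K$ large, this is $o(\epsilon)$. Lemma \ref{lem:repair} then provides an $\epsilon$-admissible input, which does not depend on $\phi$.

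Finally, apply $\GG-\QQ_n$ to \eqref{eq:decomp}. The first term contributes $O(\sqrt\epsilon)$ by \eqref{eq:gausstest}. The second contributes zero by \eqref{eq:exact}. The third contributes $\Delta_n(a)$, since $V_n$ vanishes on the rings. The correction in Lemma \ref{lem:repair} changes the total by $O(\sqrt\epsilon)$, which is $o(\Delta_n(a))$. This proves the lower bounds.\hfill$\square$

\section{Proof of Proposition \ref{prop:res}}\label{app:res}

Let $e_k(u):=\prod_j\pi^{-1/4}h_{k_j}(u_j)\e^{-u_j^2/2}$. These functions form an orthonormal basis of $L^2(\mathbb R^d)$, and $|e_k|\leq1$. We first show that a modulated Gaussian is concentrated on a narrow range of values of $E_k$.

\begin{lemma}\label{lem:packet}
Fix $b_1,\ldots,b_d>0$ and $\eta\in(0,1)$. For $p\in\mathbb R^d$, write $\exp(\jmath p\cdot u-\frac12\sum_jb_ju_j^2)=\sum_kc_ke_k(u)$ and $\bar E:=\frac12\sum_j\zeta_jp_j^2$. Uniformly in $p$ and $T\geq1$,
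\[
\sum_{E_k>T}|c_k|\leq C\e^{-cT}\ \text{ if }\bar E\leq(1-\eta)T,\qquad
\sum_{E_k\leq T}|c_k|\leq C\e^{-cT}\ \text{ if }\bar E\geq(1+\eta)T .
\]
\end{lemma}

\begin{proof}
In one dimension, \eqref{eq:mehler} and a Gaussian integration in $u\pm u'$ give
\[
\sum_kw^k|c_k|^2=\frac{\sqrt\pi\,(1+\tau)}{\sqrt{(b+\tau)(1+b\tau)}}\exp\Big(-\frac{\tau p^2}{1+b\tau}\Big),\qquad\tau=\frac{1-w}{1+w},
\]
for $0\leq w<1$. The right side is analytic along $[0,w_0)$, where $w_0>1$ depends only on $b$. The coefficients on the left are non-negative, so by Pringsheim's theorem the identity holds on all of $[0,w_0)$.

Take $w=\e^{v\zeta_j}$ in coordinate $j$ and multiply. For small $|v|$, this gives $\sum_k\e^{vE_k}|c_k|^2\leq C\e^{(v+Cv^2)\bar E}$, and so
\[
|c_k|^2\leq C\exp\big((v+Cv^2)\bar E-vE_k\big).
\]
Choose a small fixed $v>0$ for the first claim and a small fixed $v<0$ for the second. Summation proves both, since the number of $k$ with $E_k\leq T$ is $O(T^d)$.
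\end{proof}

\subsection{Proof of Part 1)}
Fix a phase $\vartheta$ and put $f(z):=\sin((q\cdot z+\vartheta)/2)$. With $u_j=\sqrt{\varkappa_j}z_j$, expand $f(z)\e^{-\|z\|^2/2}=\sum_kc_ke_k(u)$. This is a combination of two functions as in Lemma \ref{lem:packet}, with $b_j=1/\varkappa_j$ and $\bar E=\|q\|_\omega^2/8\leq(1-\eta)L/2$. Let $T:=(1-\eta/2)L/2$ and
\[
f_T(z):=\e^{\|z\|^2/2}\sum_{E_k\leq T}c_ke_k(u).
\]
Lemma \ref{lem:packet} and Bessel's inequality give, for some $c_1>0$,
\begin{equation}\label{eq:fT}
|f-f_T|\leq\epsilon^{c_1}\e^{\|z\|^2/2},\qquad\GG[f_T^2]\leq\GG[f^2]\leq1 .
\end{equation}

The square $f_T^2$ is $\exp(-\sum_j\mu_jz_j^2)$ times a polynomial whose monomials $z^k$ all satisfy $E_k\leq2T$. Hence $f_T^2=\sum_{E_k\leq2T}d_k\psi_k$. By the orthogonality of the $\psi_k$ and the bound $|\psi_k|\leq\e^{\|z\|^2}$,
\[
|d_k|\leq C\int f_T^2\,|\psi_k|\,\e^{-2\|z\|^2}\dd z\leq C\,\GG[f_T^2]\leq C .
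\]
So \eqref{eq:mode} gives $\PP[f_T^2]\leq\GG[f^2]+CL^d\epsilon^{\eta/4}$.

On the ball $\|z\|^2\leq c_1L$, \eqref{eq:fT} gives $f^2\leq f_T^2+2\epsilon^{c_1/2}$. Outside it, $f^2\leq1$ and $f_T^2\geq0$, and this region has probability at most $\epsilon^c$ by \eqref{eq:tail}. Therefore $\PP[f^2]\leq\GG[f^2]+\epsilon^c$, that is,
\[
(\GG-\PP)[\cos(q\cdot z+\vartheta)]\leq2\epsilon^c .
\]
The bound is uniform in $\vartheta$. Maximizing over $\vartheta$ and decreasing $c$ proves the claim.

\subsection{Proof of Part 2)}
Now put $f(z):=\e^{-\|z\|^2}\cos(q\cdot z+\vartheta)=\sum_kc_ke_k(u)$, with $u_j=\sqrt{2\varkappa_j}z_j$. Lemma \ref{lem:packet} applies with $b_j=1/\varkappa_j$ and $\bar E=\|q\|_\omega^2/4\geq(1+\eta)L$. Let $T:=(1+\eta/2)L$, and let $\tilde f$ be the part of the expansion with $E_k>T$. Then $\|f-\tilde f\|_\infty\leq\epsilon^c$, so $\QQ:=(1+\tilde f/2)\GG$ is a positive measure.

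Since $\psi_k(z)\e^{-\|z\|^2}=\pi^{d/4}e_k(u)$, the number $(\QQ-\GG)[\psi_k]$ is a fixed multiple of $c_k$ if $E_k>T$, and is zero otherwise. By \eqref{eq:parseval},
\[
\chi(\QQ-\GG)^2\leq C\e^{-T}\sum_kc_k^2\leq C\epsilon^{1+\eta/2}.
\]
Lemma \ref{lem:repair} completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{thm:rings}}\label{app:rings}

1) Put $b:=(1-\alpha)\Rate^\star/(\alpha\xi^\star)$ and $\epsilon_\alpha:=\Rate^\star-\Rate[\PP_\alpha^\star]$. Optimality in \eqref{eq:pareto} implies $\xic-\xi[\PP_\alpha^\star]=\Delta(\epsilon_\alpha)$ and
\begin{equation}\label{eq:opt}
b\Delta(\epsilon_\alpha)-\epsilon_\alpha\geq b\Delta(\epsilon)-\epsilon\qquad\text{for all }\epsilon>0 .
\end{equation}
By Theorem \ref{thm:gain}, the right side is positive for small $\epsilon$, and $\Delta(0)=0$. Hence $0<\epsilon_\alpha\leq b\Delta(\epsilon_\alpha)\leq b\xic\to0$.

Write $\tilde\Omega:=\Omega(\epsilon_\alpha)$, so that $\epsilon_\alpha=\e^{-\omega\tilde\Omega^2}$. By \eqref{eq:main}, the inequality $\epsilon_\alpha\leq b\Delta(\epsilon_\alpha)$ gives
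\[
\omega\Big(\tilde\Omega-\frac{\sqrt{a_*}}\omega\Big)^2\geq\log\frac1{1-\alpha}-O(1).
\]
Thus $\tilde\Omega\geq\Omega_\alpha-o(1)$.

Conversely, fix $\eta>0$ and choose $\epsilon$ with $\Omega(\epsilon)=\Omega_\alpha+\eta$. Then $\epsilon=o(b\Delta(\epsilon))$ by \eqref{eq:main}. So \eqref{eq:opt} gives $\Delta(\epsilon_\alpha)\geq(1-o(1))\Delta(\epsilon)$, which means $\tilde\Omega\leq\Omega_\alpha+\eta+o(1)$. We conclude that $\tilde\Omega=\Omega_\alpha+o(1)$, and part 1) follows from \eqref{eq:main}.

2) Apply \eqref{eq:key} with $\epsilon=\epsilon_\alpha$ and sum over the modes. The input $\PP_\alpha^\star$ attains $\Delta(\epsilon_\alpha)$, and all remainders are non-negative. The remainder for $a=a_*$ must therefore satisfy $\PP_\alpha^\star[V_n]=o(\Delta_n(a_*))$.

Here $2\sqrt{\varkappa n}=\Omega_\alpha+o(1)$. By \eqref{eq:perron}, \eqref{eq:fejer} and \eqref{eq:Dn}, uniformly for $t$ in compact subsets of $(0,\infty)$,
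\[
\frac{V_n(t)}{\Delta_n(a_*)}=\frac{2(N-1)!\sqrt{a_*}\;\e^{t}}{\pi\,t^{N-1/2}(a_*+t)}\Big[\sin^2\big(\pi U_\alpha(\rho t)\big)+o(1)\Big].
\]
Hence the integral of $\sin^2(\pi U_\alpha)$ against $\PP_\alpha^\star$ over any such set tends to zero. By part 1) of Proposition \ref{prop:res}, $\PP_\alpha^\star$ converges weakly to $\GG$. A large compact set thus carries nearly all the probability, and part 2) follows.

3) Let $\Upsilon_0$ be a real, even Schwartz function with $\Upsilon_0(0)=1$ and spectrum in $[-\pi/2,\pi/2]$. Put $\Upsilon(u):=\Upsilon_0(u)\sin(\pi u)/(\pi u)$. Then $\Upsilon$ has spectrum in $[-3\pi/2,3\pi/2]$ and integral $1$. It equals $1$ at the origin and vanishes at the other integers.

Fix a compact interval $I\subset(0,\infty)$. Let $r_k:=\pi(k+N/2+1/4)/\Omega_\alpha$ and $\mathcal K:=\{k\in\mathbb Z:r_k\in I\}$. Let $\varsigma_k$ be the sign of $(\PP_\alpha^\star-\GG)(\mathcal C_k)$, and define
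\[
f(r):=\sum_{k\in\mathcal K}\varsigma_k\Upsilon\big(\Omega_\alpha(r-r_k)/\pi\big),\qquad F(z):=f(\|z\|)+f(-\|z\|).
\]
For each $i$, we have $|f(r)|\leq C_i(1+\Omega_\alpha\dist(r,I))^{-i}$. Hence $\|F\|_{L^1}\leq C$, and $f(-\|z\|)\to0$ uniformly.

The function $f(r)+f(-r)$ is even and entire. So $F$ extends to an entire function on $\mathbb C^d$ through $r=\sqrt{z\cdot z}$. Since $|\Im\sqrt{z\cdot z}|\leq\|\Im z\|$, the Paley-Wiener-Schwartz theorem shows that $\widehat F$ is supported in $\|q\|\leq3\Omega_\alpha/2$. On this ball, $\|q\|_\omega^2\leq3\log(1/\epsilon_\alpha)$ for $\alpha$ near $1$. Fourier inversion and Proposition \ref{prop:res} give
\begin{equation}\label{eq:F}
|(\PP_\alpha^\star-\GG)[F]|\leq C\Omega_\alpha^d\,\epsilon_\alpha^c\to0 .
\end{equation}

As a function of $U_\alpha$, $f$ is bounded and Lipschitz, uniformly in $\alpha$. It equals $\varsigma_k$ at $k\in\mathcal K$ and vanishes at the other integers. By part 2), $\PP_\alpha^\star[F]=\sum_{k\in\mathcal K}\varsigma_k\PP_\alpha^\star(\mathcal C_k)+o(1)$.

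Under $\GG$, the density of $\|z\|$ is Lipschitz on $\mathbb R$. The $k$-th term of $f$ therefore has mean $\varsigma_k\GG(\mathcal C_k)+O(\Omega_\alpha^{-2})$, and there are $O(\Omega_\alpha)$ terms. Thus \eqref{eq:F} yields $\sum_{k\in\mathcal K}|(\PP_\alpha^\star-\GG)(\mathcal C_k)|\to0$. The remaining cells then have total probability $\GG(\|z\|\notin I)+o(1)$ under both laws. Letting $I$ exhaust $(0,\infty)$ proves part 3).\hfill$\square$

\section{Proof of Theorem \ref{thm:mimo}}\label{app:mimo}

\subsection{Analyticity of the Loss}
Let $\boldsymbol X(z)$ be the waveform with active coordinates $z$ and zero inactive modes. Put
\[
\boldsymbol S(z):=\Fp^{-1/2}\Phi\big(\boldsymbol X(z)\boldsymbol X(z)^\dag\big)\Fp^{-1/2},\qquad\tilde\W:=\Fp^{-1/2}\W\Fp^{-1/2},
\]
so that $\varphi(z)=\tr\{\tilde\W(\I+\boldsymbol S(z))^{-1}\}$. The entries of $\boldsymbol S$ are real quadratic forms in $z$, and $\boldsymbol S(z)\succeq\boldsymbol0$.

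The norm dual to $\|\cdot\|_\omega$ is $\|v\|_*:=(\sum_jv_j^2/\omega_j)^{1/2}$. We have $\boldsymbol X(v)=\boldsymbol D\boldsymbol U$, where $v\mapsto\boldsymbol U\in\mathbb C^{m\times N}$ is a bijection with $\|\boldsymbol U\|=\|v\|_*$. Splitting $\boldsymbol U$ into columns and using the subadditivity of $\lambda_{\max}$, we get
\begin{equation}\label{eq:Lam2}
\max_{\|v\|_*=1}\lambda_{\max}(\boldsymbol S(v))=\Lambda .
\end{equation}

Extend $\boldsymbol S$ to $\mathbb C^d$ as a polynomial. For real $z$ and $v$, the Hermitian part of $\I+\boldsymbol S(z+\jmath v)$ is
\[
\I+\boldsymbol S(z)-\boldsymbol S(v)\succeq(1-\Lambda\|v\|_*^2)\,\I .
\]
So $\varphi$ is holomorphic and bounded on the tube $\|v\|_*\leq\varrho$, for each $\varrho<\Lambda^{-1/2}$. If $\Theta$ is entire with Gaussian decay on this tube, a contour shift gives
\begin{equation}\label{eq:decay}
|\widehat{\varphi\Theta}(q)|\leq C_\varrho\,\e^{-\varrho\|q\|_\omega}\sup_{\|v\|_*\leq\varrho}\|\Theta(\cdot+\jmath v)\|_{L^1}.
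\end{equation}
The same tube argument applies in all $2MN$ real coordinates of $\boldsymbol X$. With Cauchy's estimate, it shows that $\varphi(\boldsymbol X)$ is bounded and Lipschitz.

\subsection{Converse}
Let $\PP$ be $\epsilon$-admissible, and consider an inactive mode $i>m$. If $\gamma_i<\nu$, then \eqref{eq:gap} gives $\EE\|\X_i\|^2\leq C\epsilon$. If $\gamma_i=\nu$, put $g:=\gamma_i\EE\|\X_i\|^2/N$. Data processing and the Gaussian maximum-entropy bound give
\[
N\epsilon\geq\KL\big(\PP_{\Y_i}\|\mathcal{CN}(\boldsymbol0,\I_N)\big)\geq N\big(g-\log(1+g)\big),
\]
so $g\leq C\sqrt\epsilon$. Since $\varphi$ is Lipschitz, $\xi[\PP]=\PP[\varphi(z)]+O(\epsilon^{1/4})$.

Let $\Theta$ be the convolution of the density of $\GG$ with the indicator of the ball of radius $2\sqrt L$. For this window, the supremum in \eqref{eq:decay} is $O(L^{d/2})$. Moreover, $0\leq\Theta\leq1$ on $\mathbb R^d$, and $1-\Theta\leq\epsilon^c$ for $\|z\|\leq\sqrt L$. By \eqref{eq:tail}, $|(\PP-\GG)[\varphi(1-\Theta)]|\leq C\epsilon^c$.

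Apply Fourier inversion to $\varphi\Theta$. Use part 1) of Proposition \ref{prop:res} where $\|q\|_\omega^2\leq4(1-\eta)L$, and the trivial bound $2$ elsewhere. By \eqref{eq:decay},
\[
\Delta(\epsilon)\leq L^C\Big(\epsilon^c+\e^{-2\varrho\sqrt{(1-\eta)L}}\Big).
\]
Letting $\eta\downarrow0$ and $\varrho\uparrow\Lambda^{-1/2}$ gives $\limsup_{\epsilon\to0}L^{-1/2}\log\Delta(\epsilon)\leq-2/\sqrt\Lambda$.

\subsection{Achievability}
Put $f(z):=\varphi(z)\e^{-2\|z\|^2}$, and let $v$ attain the maximum in \eqref{eq:Lam2}. Diagonalizing $\boldsymbol S(v)$ gives, for real $x$,
\[
f(xv)=\e^{-2\|v\|^2x^2}\sum_\ell\frac{\lambda'_\ell}{1+\sigma'_\ell x^2},\qquad\max_\ell\sigma'_\ell=\Lambda .
\]
Every $\lambda'_\ell$ is positive, because $\tilde\W\succ\boldsymbol0$. Moving the contour just past the simple pole at $x=-\jmath/\sqrt\Lambda$, we obtain
\begin{equation}\label{eq:slice}
\Big|\int_{\mathbb R}f(xv)\e^{-\jmath\tau x}\dd x\Big|\geq c\,\e^{-\tau/\sqrt\Lambda}\qquad\text{for all large }\tau .
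\end{equation}

By Fourier inversion, the integral in \eqref{eq:slice} is a fixed multiple of the integral of $\widehat f$ over the hyperplane $q\cdot v=\tau$. On this hyperplane, $\|q\|_\omega\geq\tau$. By \eqref{eq:decay} with $\varrho=1/(2\sqrt\Lambda)$, the part with $\|q\|_\omega>3\tau$ contributes $o(\e^{-\tau/\sqrt\Lambda})$. The remaining part has measure $O(\tau^{d-1})$. Hence there is a frequency $q$ with
\[
\|q\|_\omega\geq\tau,\qquad|\widehat f(q)|\geq c\,\tau^{1-d}\e^{-\tau/\sqrt\Lambda}.
\]

Take $\tau=2\sqrt{(1+\eta)L}$, and choose $\vartheta$ so that $\int f(z)\cos(q\cdot z+\vartheta)\dd z=-|\widehat f(q)|$. The $\epsilon$-admissible input from part 2) of Proposition \ref{prop:res} then satisfies
\[
\xic-\xi[\PP]\geq\tfrac12\pi^{-d/2}|\widehat f(q)|-C\epsilon^c .
\]
Letting $\eta\downarrow0$ gives $\liminf_{\epsilon\to0}L^{-1/2}\log\Delta(\epsilon)\geq-2/\sqrt\Lambda$.\hfill$\square$

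\section{Proof of Proposition \ref{prop:MA}}\label{app:MA}

The capacity-achieving input $\PP^\star$ has finitely many rings, one of which has power $A^2$ \cite[Thms.~3 and 4]{Wang}. If this is the only ring, then $\PP^\star$ also minimizes $\xi$, and $\Delta\equiv0$.

Otherwise, let $\QQ^\star$ be the output law of $\PP^\star$. For $\|\boldsymbol X\|^2=s$, put $l(s):=N\Rate^\star-\KL(\PP_{\Y|\boldsymbol X}\|\QQ^\star)$. By \cite[Prop.~4 and App.~D]{Wang}, $l$ is entire, non-negative on $[0,A^2]$, and zero on the rings of $\PP^\star$. It is not identically zero, since $l(s)\to-\infty$ as $s\to\infty$. Every feasible input satisfies
\begin{equation}\label{eq:gapMA}
N(\Rate^\star-\Rate[\PP])=\KL(\PP_{\Y}\|\QQ^\star)+\PP[l].
\end{equation}

For the upper bound, let $P$ be a polynomial that interpolates $\phi$ at the finitely many zeros of $l$ in $[0,A^2]$, counted with multiplicity. Then $|\phi-P|\leq Cl$ on $[0,A^2]$. Thus $|(\PP-\PP^\star)[\phi-P]|\leq C\epsilon$ for every $\epsilon$-admissible $\PP$. Next, $P(\s)=\EE[g(\Y)|\X]$ for some polynomial $g$. The Cauchy-Schwarz inequality and the Hellinger bound give
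\[
|(\PP-\PP^\star)[P]|^2\leq2\,(\PP_{\Y}+\QQ^\star)[g^2]\;\KL(\PP_{\Y}\|\QQ^\star)\leq C\epsilon ,
\]
because the input is bounded. Hence $\Delta(\epsilon)\leq C\sqrt\epsilon$.

For the lower bound, move a small probability $\eta$ from an inner ring of $\PP^\star$ to the outer ring. Since $\phi$ is strictly decreasing, the distortion falls by $c\eta$. In \eqref{eq:gapMA}, $\PP[l]=0$, and data processing bounds the divergence by $\KL(\PP\|\PP^\star)\leq C\eta^2$. Taking $\eta$ to be a small multiple of $\sqrt\epsilon$ completes the proof.\hfill$\square$

\end{document}
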